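\documentclass[a4paper]{amsart}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}

\title[Autonomous moment equations]{The product of two unitary matrices under Brownian rotation: when are the moment equations autonomous?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $R,S$ be $N\times N$ matrices, both unitary or both Hermitian and invertible, and let $(U_t)_{t\geq0}$ be a unitary Brownian motion. Demni and Hamdi showed that the moments of $RU_tSU_t^{\star}$ obey an autonomous differential equation when $R$ and $S$ are self-adjoint symmetries. We determine all the pairs admitting such an equation, valid for every relative position of $R$ and $S$. Scalar matrices aside, they form four families defined by eigenvalue multiplicities alone. For each family we write the equation explicitly and show that the spectrum is a Markov process. For any other pair, the spectrum is not Markovian and autonomy fails at every order $n\geq5$, a bound which is sharp. For two non-scalar unitaries and a free unitary Brownian motion, only two-point spectra lead to an autonomous evolution.
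\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The Hermitian Jacobi process describes the angles between a fixed subspace of $\C^N$ and a second one moved by a Brownian motion $(U_t)_{t\geq0}$ on the unitary group $\mathbb{U}_N$. Its large-size limit, the free Jacobi process, is the basic example of Voiculescu's liberation (\cite{Voi}). Both can be studied through products of the form
\begin{equation*}
A_t:=RU_tSU_t^{\star},\qquad t\geq0,
\end{equation*}
where $R$ and $S$ are the self-adjoint symmetries attached to the two subspaces. Write $\tr=N^{-1}\Tr$, $\alpha=\tr(R)$, $\beta=\tr(S)$ and $F_n(t)=\E[\tr(A_t^n)]$. For two symmetries, Demni and Hamdi proved (\cite[Theorem 1.1]{DH}) that
\begin{equation}\label{DHeq}
F_n'(t)=-nF_n(t)-n\sum_{p=1}^{n-1}\E[\tr(A_t^p)\tr(A_t^{n-p})]+
\begin{cases}n^2\alpha\beta,& n\text{ odd},\\ n^2(\alpha^2+\beta^2)/2,& n\text{ even}.\end{cases}
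\end{equation}
The free version of \eqref{DHeq} is due to Hamdi (\cite[Proposition 2.1]{Ham}). The value of this equation is that no eigenvectors appear in it. Later work on the moments and on the spectral distribution (\cite{DHS,DH2,DH3}) also concerns two projections.

We ask for which matrices $R,S$ an equation of this kind exists. Symmetries are both unitary and Hermitian, so we call a pair $(R,S)$ \emph{admissible} if its members are both unitary, or both Hermitian and invertible. We say that the equation of order $n$ is \emph{autonomous} if there is a locally bounded Borel function $\Phi$ such that
\begin{equation}\label{auto}
F_n'(t)=\E\big[\Phi\big(\tr(A_t),\dots,\tr(A_t^N)\big)\big],\qquad t\geq0,
\end{equation}
and such that \eqref{auto} remains true, with the same $\Phi$, when $S$ is replaced by any of its unitary conjugates. Thus $\Phi$ may depend on the eigenvalues of $R$ and $S$, but not on their relative position. This is the case in \eqref{DHeq}.

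Call $(R,S)$ \emph{spherical} if one of the two matrices is scalar, or if, possibly after exchanging them, $R$ has exactly two distinct eigenvalues $r_1,r_2$, with multiplicities $k_1\leq k_2$, and one of the following holds:
\begin{itemize}
\item[(a)] $S$ has exactly two distinct eigenvalues;
\item[(b)] $S$ has exactly three distinct eigenvalues, one of which is simple;
\item[(c)] $k_1=1$;
\item[(d)] $k_1=2$ and $S$ has exactly three distinct eigenvalues.
\end{itemize}
Our first result says that this list is the exact range of the phenomenon found in \cite{DH}.

\begin{teo}\label{class}
For an admissible pair $(R,S)$, the following are equivalent.
\begin{itemize}
\item[(i)] The equation of order $n$ is autonomous for at least one $n\geq5$.
\item[(ii)] The equation of order $n$ is autonomous for every $n\geq1$, with a polynomial $\Phi$.
\item[(iii)] The spectrum of $(A_t)_{t\geq0}$, counted with multiplicities, is a Markov process in its own filtration.
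\item[(iv)] The pair $(R,S)$ is spherical.
\end{itemize}
The bound in {\rm(i)} is sharp: there is a non-spherical unitary pair whose first four equations are autonomous.
\end{teo}

Condition (iii) concerns the given matrices $R,S$ only, and time-homogeneity is not assumed. So the spectrum is Markovian either for all relative positions or for none.

To write the equations, attach to a pair $(R,T)$ with product $A=RT$ the series
\begin{equation*}
\psi(z)=\sum_{n\geq1}\tr(A^n)z^n,\qquad \rho(z)=\sum_{n\geq0}\tr(A^nR)z^n,\qquad \sigma(z)=\sum_{n\geq0}\tr(A^nT)z^n,
\end{equation*}
and the polynomial $\chi(z)=\det(I-zA)$. We denote by $[z^n]$ the coefficient of $z^n$, and by $s_1,\dots,s_J$ the distinct eigenvalues of $S$, with multiplicities $l_1,\dots,l_J$. In case (b) we number them so that $l_3=1$.

\begin{teo}\label{explicit}
Let $(R,S)$ be admissible and $n\geq1$. Then, with $\rho,\sigma$ evaluated at $T=U_tSU_t^{\star}$,
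\begin{equation}\label{ode}
F_n'(t)=-nF_n(t)-n\sum_{p=1}^{n-1}\E[\tr(A_t^p)\tr(A_t^{n-p})]+n\,\E\big[[z^{n-1}]\rho(z)\sigma(z)\big].
\end{equation}
In cases {\rm(a)--(d)}, set $a=r_1+r_2$, $b=r_1r_2$. For any unitary conjugate $T$ of $S$, the series $\rho,\sigma$ are recovered from the spectrum of $A$ by
\begin{equation}\label{relR}
\rho+bz\sigma=\alpha+a\psi
\end{equation}
together with one of the following relations.

In cases {\rm(a)} and {\rm(b)}, with $c=s_1+s_2$ and $d=s_1s_2$,
\begin{equation}\label{relS}
\sigma+dz\rho=\beta+c\psi+\eta,
\end{equation}
where $\eta=0$ in case {\rm(a)}, while in case {\rm(b)}
\begin{equation}\label{eta}
N\eta=\frac{1}{1-bdz^2}\bigg[dz(a-bcz)+s_3\frac{\det(I-bdzA^{-1})}{\det(I-zA)}\prod_{i,j=1}^2(1-zr_is_j)^{k_i+l_j+1-N}\bigg]-s_3.
\end{equation}

In cases {\rm(c)} and {\rm(d)},
\begin{equation}\label{relcd}
N\rho=r_2(k_2+N\psi)+r_1\,\omega(z)\,\frac{\det(I-zr_2S)}{\det(I-zA)}.
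\end{equation}
Here $\omega=1$ in case {\rm(c)}. In case {\rm(d)}, $\omega(z)=\sum_{j=1}^3w_j(1-zr_1s_j)/(1-zr_2s_j)$, where $(w_1,w_2,w_3)$ is the unique solution of
\begin{equation}\label{wj}
\sum_jw_j=2,\qquad (r_1^{\epsilon}-r_2^{\epsilon})\sum_jw_js_j^{\epsilon}=\Tr(A^{\epsilon})-r_2^{\epsilon}\Tr(S^{\epsilon}),\quad\epsilon=\pm1.
\end{equation}
\end{teo}

For two non-scalar symmetries, $a=c=0$ and $b=d=-1$, so that
\begin{equation}\label{sym}
\rho\sigma=\frac{(\alpha+\beta z)(\beta+\alpha z)}{(1-z^2)^2},
\end{equation}
and \eqref{ode} is \eqref{DHeq}. If $S$ has, besides $\pm1$, a simple eigenvalue $s$, then \eqref{sym} still holds once $\beta$ is replaced by
\begin{equation*}
\beta+\frac sN\left(\frac{\det(I-zA^{-1})}{\det(I-zA)}-1\right).
\end{equation*}

The families (b), (c), (d) involve eigenspaces of dimension one or two. Our last result shows that they have no free counterpart.

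\begin{teo}\label{free}
Let $\mu,\nu$ be probability measures on the unit circle, neither of them a Dirac mass. Consider all pairs of unitaries $r,s$ with laws $\mu,\nu$ in tracial $W^{\star}$-probability spaces, and let $(u_t)_{t\geq0}$ be a free unitary Brownian motion free from $\{r,s\}$. The law of $rs$ determines the law of $ru_tsu_t^{\star}$ for all $t\geq0$ if and only if $\mu$ and $\nu$ are both supported by two points.
\end{teo}

The list (a)--(d) is not new. It goes back to Simpson's work on rigid local systems (\cite{Sim}), and it gives the spherical cases in the classification of multiple flag varieties of finite type by Magyar, Weyman and Zelevinsky (\cite[Theorem 2.2]{MWZ}). The three minimal obstructions of Section \ref{sec4} are also theirs (\cite[Lemma 3.5]{MWZ}). What we show is that this list governs the Brownian dynamics, with no genericity assumption on the eigenvalues.

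On the probabilistic side, the Markov property in case (a) is the familiar one of the Jacobi eigenvalues. In case (c) it rests on the classical secular equation of rank-one perturbations; see \cite{FZ} for the stationary law. The compressions $W_j$ of Section \ref{sec3} are the radial coordinates on partial flag manifolds studied by Kuijper (\cite{Kui}). The closest dichotomy we know is due to Adler, Nordenstam and van Moerbeke (\cite{ANM}): for Dyson's matrix diffusion, the spectra of two consecutive minors form a Markov process, and those of three do not. Case (b) is akin to their positive result, and deducing Markov properties from algebras of invariants is in the spirit of Chapon and Defosseux (\cite{CD}). We also borrow Goldman's Hamiltonian vector fields of trace functions (\cite{Gol}) and an argument of Burke and Rosenblatt on reversible chains (\cite{BR}). Both are reproved in the form we need.

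Section \ref{sec2} gathers facts on the unitary Brownian motion. In Section \ref{sec3} we derive \eqref{ode} and study spherical pairs. In Section \ref{sec4} we deform non-spherical pairs without changing the spectrum of their product. Theorems \ref{class} and \ref{explicit} are proved in Section \ref{sec5}, and Theorem \ref{free} in Section \ref{sec6}. Unless stated otherwise, all pairs of matrices are admissible.

\section{Reminder: unitary Brownian motion and trace polynomials}\label{sec2}

\subsection{Brownian motion on a conjugacy class}
Let $\mathcal{B}$ be an orthonormal basis of the skew-Hermitian matrices for the scalar product $-N\Tr(XY)$, and let $(U_t)_{t\geq0}$ be the associated Brownian motion started at $I$, as in \cite{DH,Lev}. For all matrices $M,M'$,
\begin{equation}\label{magic}
\sum_{\xi\in\mathcal{B}}\xi M\xi=-\tr(M)I,\qquad \sum_{\xi\in\mathcal{B}}\tr(M\xi)\tr(M'\xi)=-\frac{1}{N^2}\tr(MM').
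\end{equation}
The law of $U_t$ is invariant under conjugation and inversion, and its density with respect to the Haar measure tends uniformly to $1$ as $t\to\infty$.

Let $\cO=\{WSW^{\star}:W\in\mathbb{U}_N\}$ and let $\fm$ be its invariant probability measure. For $T\in\cO$, the process $T_t=U_tTU_t^{\star}$ is a Markov process on $\cO$. Its semigroup $(K_t)_{t\geq0}$ is self-adjoint on $L^2(\fm)$, and its generator acts on smooth functions by
\begin{equation*}
Lf(T)=\frac12\sum_{\xi\in\mathcal{B}}\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}f(e^{\varepsilon\xi}Te^{-\varepsilon\xi}).
\end{equation*}

\subsection{Trace polynomials}
With $A=RT$, define the following functions of $T\in\cO$:
\begin{equation*}
m_n=\tr(A^n),\quad \rho_n=\tr(A^nR),\quad\sigma_n=\tr(A^nT),\quad g_n=[z^{n-1}]\rho\sigma,\quad\Lambda=(m_1,\dots,m_N).
\end{equation*}
Knowing $\Lambda$ amounts to knowing the spectrum of $A$. Let $\mathcal{S}$ be the unital algebra generated by $m_1,\dots,m_N$. It contains every $m_n$ and the coefficients of $\chi(z)=\sum_j(-1)^je_jz^j$. Since $e_N=\det(RS)$ is a nonzero constant, $\mathcal{S}$ also contains the traces of negative powers of $A$; for instance $\Tr(A^{-1})=e_{N-1}/e_N$. By admissibility $\overline{m_n}$ is either $m_n$ or $\tr(A^{-n})$, so $\mathcal{S}$ is stable under complex conjugation.

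Let $\mathcal{T}\supset\mathcal{S}$ be the algebra of functions on $\cO$ generated by the traces of all words in $R$ and $T$. By \eqref{magic}, $L\mathcal{T}\subset\mathcal{T}$.

The pairs $(R,WSW^{\star})$ and $(W^{\star}RW,S)$ are conjugate. Moreover, exchanging the two members of a pair preserves $\Lambda$ and exchanges $\rho$ with $\sigma$. Hence the property $\mathcal{T}=\mathcal{S}$ is symmetric in $R$ and $S$, and so is the property that $g_n$ is almost everywhere a function of $\Lambda$.

\section{The ODE satisfied by $(F_n)_{n\geq1}$ and spherical pairs}\label{sec3}

\begin{pro}\label{drift}
For any $n\geq1$, $Lm_n=-nm_n-n\sum_{p=1}^{n-1}m_pm_{n-p}+ng_n$.
\end{pro}
\begin{proof}
By \eqref{magic}, $\frac12\sum_\xi[\xi,[\xi,T]]=\beta I-T$. The Leibniz rule and the cyclicity of the trace give
\begin{equation*}
Lm_n=n(\beta\rho_{n-1}-m_n)+\frac n2\sum_{p=1}^{n-1}\sum_{\xi}\tr\big(A^{p-1}R[\xi,T]A^{n-p-1}R[\xi,T]\big).
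\end{equation*}
Expanding the commutators and using \eqref{magic} again,
\begin{equation*}
\sum_\xi\tr\big(M[\xi,T]M'[\xi,T]\big)=\tr(M)\tr(M'T^2)+\tr(M')\tr(MT^2)-2\tr(MT)\tr(M'T).
\end{equation*}
The term of index $p$ is therefore $\rho_{p-1}\sigma_{n-p}+\rho_{n-p-1}\sigma_p-2m_pm_{n-p}$. It remains to sum over $p$ and to note that $\beta=\sigma_0$.
\end{proof}

Suppose now that $R=r_1P+r_2(I-P)$, where $r_1\neq r_2$ and $P$ is an orthogonal projection of rank $k=k_1$. Let $T=\sum_js_jE_j$ be the spectral decomposition of $T$, and let $W_j$ be the restriction of $PE_jP$ to the range of $P$. Then $\sum_jW_j=I$. Set
\begin{equation*}
q(x_1,\dots,x_J)=\det\Big(\sum_jx_jW_j\Big).
\end{equation*}
This is a real form of degree $k$, of degree at most $l_j$ in $x_j$, and $q(1,\dots,1)=1$. For any complex form $q$ with these degrees, define the polynomial
\begin{equation*}
\Xi_q(u,v)=\det(I-vS)\;q\left(\frac{1-us_1}{1-vs_1},\dots,\frac{1-us_J}{1-vs_J}\right),
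\end{equation*}
which depends linearly on $q$.

\begin{lem}\label{two}
If $R$ has exactly two distinct eigenvalues, then \eqref{relR} holds, and
\begin{equation}\label{chirho}
\chi(z)=\Xi_q(zr_1,zr_2),\qquad N\rho=N\alpha+r_2N\psi-r_1(r_1-r_2)\,z\,\frac{\partial_u\Xi_q(zr_1,zr_2)}{\chi(z)}.
\end{equation}
\end{lem}
\begin{proof}
Relation \eqref{relR} follows from $R+bR^{-1}=aI$ and from $\tr(A^nR^{-1})=\sigma_{n-1}$ for $n\geq1$. Next, with $X=(I-uT)(I-vT)^{-1}$,
\begin{equation*}
I-(uP+v(I-P))T=(PX+I-P)(I-vT).
\end{equation*}
The first factor on the right is block triangular, so the determinant of the left side is $\Xi_q(u,v)$. This gives the formula for $\chi$. Differentiating in $u$ and using $r_1PT=PA$, we get
\begin{equation*}
-r_1z\,\frac{\partial_u\Xi_q(zr_1,zr_2)}{\chi(z)}=\sum_{n\geq1}\Tr(PA^n)z^n.
\end{equation*}
The formula for $\rho$ follows since $R=r_2I+(r_1-r_2)P$.
\end{proof}

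\begin{pro}\label{words}
If $(R,S)$ is spherical, then $\mathcal{T}=\mathcal{S}$.
\end{pro}
\begin{proof}
If one matrix is scalar, all traces of words are constant. We may thus assume that one of (a)--(d) holds.

\emph{Step 1: the coefficients of $q$ belong to $\mathcal{S}$.} Put $x_j(z)=(1-zr_1s_j)/(1-zr_2s_j)$, so that $q(x(z))=\chi(z)/\det(I-zr_2S)$. It suffices to show that a form of degree $k$, of degree at most $l_j$ in $x_j$, is zero if it vanishes on the curve $z\mapsto x(z)$. Indeed, the coefficients of $q$ are then linear functions of those of $\chi$.

In case (c) the form is linear, and each $x_j(z)$ has a pole that the others do not have.

In case (d) the form is quadratic. Looking at double poles shows that it contains no square. Dividing by $x_1x_2x_3$ leaves a linear relation between the functions $1/x_j(z)$. These have distinct poles, so the relation is trivial.

In cases (a) and (b), consider for $j\neq2$ the non-constant function
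\begin{equation}\label{yj}
y_j(z)=x_j(z)/x_2(z)=1+(r_2-r_1)(s_j-s_2)z+O(z^2).
\end{equation}
The relation reads $f(y_1)+y_3h(y_1)=0$ for two polynomials $f,h$, the second term being absent in case (a). The substitution $z\mapsto1/(bs_2s_jz)$ turns $x_j$ into $r_1/(r_2x_2)$ and $x_2$ into $r_1/(r_2x_j)$, so it preserves $y_j$. If $h\neq0$, then $y_3$ is a rational function of $y_1$ and is invariant under both substitutions $j=1,3$. Thus $y_3(z)=y_3(s_3z/s_1)$, which contradicts \eqref{yj}. Hence $h=0$, and then $f=0$.

\emph{Step 2: traces of words are polynomials in the coefficients of $q$.} Expand $R$ in terms of $I,P$ and the powers of $T$ in terms of the $E_j$. We are reduced to traces of words in the $W_j$.

In case (c), the $W_j$ are scalars, equal to the coefficients of $q$.

In case (d), eliminate $W_3=I-W_1-W_2$. By the Cayley--Hamilton identity and its polarization, traces of words in two $2\times2$ matrices are polynomials in $\Tr W_1$, $\Tr W_2$, $\det W_1$, $\det W_2$ and $\Tr(W_1W_2)$. These are polynomials in the coefficients of $\det(I+x_1W_1+x_2W_2)=q(1+x_1,1+x_2,1)$.

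In case (b), eliminate $W_2=I-W_1-W_3$ and write $W_3=\zeta\zeta^{\star}$ for a vector $\zeta$. Traces of words are polynomials in the numbers $\Tr(W_1^p)$ and $\zeta^{\star}W_1^p\zeta$. These are polynomials in the coefficients of
\begin{equation*}
q(1+x_1,1,1+x_3)=\det(I+x_1W_1)\big(1+x_3\,\zeta^{\star}(I+x_1W_1)^{-1}\zeta\big).
\end{equation*}
Case (a) is the same with $\zeta=0$.
\end{proof}

\section{Isospectral deformations of non-spherical pairs}\label{sec4}

Call a pair \emph{critical} if the multiplicities of $R$ and of $S$ are
\begin{equation*}
(1,1,1),\,(1,1,1)\qquad\text{or}\qquad(2,2),\,(1,1,1,1)\qquad\text{or}\qquad(3,3),\,(2,2,2).
\end{equation*}
For these pairs, $\rho$ and $\sigma$ can be moved along straight lines while the spectrum stays fixed.

\begin{lem}\label{crit}
Let $(R,S)$ be critical, so that $N\in\{3,4,6\}$, and let $k=\lfloor N/2\rfloor$. There are a non-empty open set $\Omega\subset\cO$ and nonzero constants $\gamma,\gamma'$ with the following properties.
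\begin{enumerate}
\item No nonzero polynomial in $e_1,\dots,e_{N-1}$ vanishes identically on $\Omega$.
\item Through each $T\in\Omega$ passes a smooth curve $\theta\mapsto T(\theta)\in\cO$, with $T(0)=T$, along which $\chi$ is constant and
\begin{equation*}
\rho|_{T(\theta)}=\rho|_T+\theta\gamma\frac{z^k}{\chi(z)},\qquad\sigma|_{T(\theta)}=\sigma|_T+\theta\gamma'\frac{z^{N-1-k}}{\chi(z)}.
\end{equation*}
\end{enumerate}
\end{lem}
\begin{proof}
In each case we use a smooth map from $\cO$ to a real affine space whose image has non-empty interior. By Sard's theorem, this map is a submersion on a non-empty open set $\Omega$. Short line segments then lift to curves through any point of $\Omega$. The $e_j$ will be affine functions on this space, and (1) follows once they map its complexification onto $\C^{N-1}$.

\emph{The case $N=3$.} Take $R=\diag(r_i)$, write $T=W\diag(s_j)W^{\star}$ and set $B_{ij}=|W_{ij}|^2$. The matrix $B$ lies in the four-dimensional affine space of real matrices with row and column sums equal to $1$. Every such $B$ with entries close to $1/3$ is attained. Indeed, the numbers $\sqrt{B_{1j}B_{2j}}$ are then the sides of a triangle. So there are two orthonormal rows with the prescribed moduli, and we complete them to a unitary matrix.

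By the Vandermonde determinant, the four functions
\begin{equation*}
y_{\epsilon\epsilon'}=\Tr(R^{\epsilon}T^{\epsilon'})=\sum_{i,j}r_i^{\epsilon}B_{ij}s_j^{\epsilon'},\qquad\epsilon,\epsilon'=\pm1,
\end{equation*}
are affine coordinates on the complexified space. Since $e_1=y_{++}$ and $e_2=e_3y_{--}$, we get (1). Consider the direction $\dot B$ defined by $\dot y_{++}=\dot y_{--}=0$ and $\dot y_{+-}=\dot y_{-+}=1$. By admissibility its complex conjugate solves the same equations, so $\dot B$ is real. Along it $\chi$ is constant. Moreover,
\begin{equation*}
\chi(z)(I-zA)^{-1}=I+z(A-e_1I)+z^2e_3A^{-1},
\end{equation*}
and $R^2-\Tr(R)R-\det(R)R^{-1}$ is scalar by Cayley--Hamilton. Hence $3\chi\rho-z\det(R)y_{-+}$ does not depend on $T$, and neither does $3\chi\sigma-z\det(S)y_{+-}$. This proves (2).

\emph{The cases $N=2k$, $k=2,3$.} Let $\mathcal{Q}$ be the affine space of real forms of degree $k$, of degree at most $l_j$ in $x_j$, and equal to $1$ at $(1,\dots,1)$. We use the map $T\mapsto q\in\mathcal{Q}$.

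To study its image, we may take $T$ diagonal and let $P$ vary. If the range of $P$ is the graph of a $k\times k$ matrix $Z$, and $\sum_jx_jE_j=X_1\oplus X_2$, then
\begin{equation*}
q=\det(X_1+Z^{\star}X_2Z)/\det(I+Z^{\star}Z).
\end{equation*}
For $k=2$, take $X_1=\diag(x_1,x_2)$ and $X_2=\diag(x_3,x_4)$. The ratios of the five other coefficients of $q$ to that of $x_1x_2$ are the four numbers $|Z_{ij}|^2$ and $|\det Z|^2$. Varying moduli and phases, these fill a neighbourhood of $(1,1,1,1,2)$. For $k=3$, take $X_1=X_2=\diag(x_1,x_2,x_3)$, $Z_{ii}=0$ and $Z_{ij}=\varepsilon\sqrt{t_{ij}}$ for $i\neq j$, with $t_{ij}$ near $1$. The coefficients of the six monomials $x_1x_2x_3\cdot x_i/x_j$ are coordinates on $\mathcal{Q}$. They equal $\varepsilon^2t_{ij}+O(\varepsilon^4)$ in the $C^1$ sense, so their Jacobian in $(t_{ij})$ is nonzero for small $\varepsilon>0$. In both cases the image has non-empty interior.

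Now list the $2k$ eigenvalues of $S$ with repetitions. The range of the complex linear map $q\mapsto\Xi_q$ is spanned by the products in which $k$ members $s$ of the list contribute a factor $1-us$, and the other $k$ a factor $1-vs$. We have
\begin{equation}\label{swap}
(1-us)(1-vs')-(1-us')(1-vs)=(s'-s)(u-v).
\end{equation}
For any $i\neq j$, the list splits into $k$ pairs of distinct numbers, one of which is $\{s_i,s_j\}$. Applying \eqref{swap} to the other pairs, we see that the range contains $(u-v)^{k-1}(1-us_i)(1-vs_j)$. The four choices $(i,j)=(1,2),(1,3),(2,1),(2,3)$ give a basis of
\begin{equation}\label{range}
(u-v)^{k-1}\,\mathrm{span}\{1,u,v,uv\}.
\end{equation}
Since $\Xi_q(u,u)=q(1,\dots,1)\det(I-uS)$, any preimage of a multiple of $u-v$ is a complex direction of $\mathcal{Q}$.

By \eqref{chirho}, the directions coming from \eqref{range} allow us to add to $\chi$ any combination of $z^{k-1},z^k,z^{k+1}$. This proves (1) for $k=2$. For $k=3$, applying \eqref{swap} to a single pair $\{s_i,s_j\}$ allows us to add in addition multiples of a polynomial $z+\dots+b^2\det(S)(s_is_j)^{-1}z^5$. As $s_1s_2\neq s_1s_3$, (1) follows.

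For (2), choose a complex direction $\dot q$ such that
\begin{equation*}
\Xi_{\dot q}=\Theta:=(u-v)^{k-1}(r_2u-r_1v).
\end{equation*}
Conjugating the coefficients of $\dot q$ gives a form whose image is $\Theta$ in the Hermitian case. In the unitary case its image is
\begin{equation*}
\det(S)(uv)^k\,\overline{\Theta(1/\bar u,1/\bar v)}=(-1)^kb^{-1}\det(S)\,\Theta.
\end{equation*}
After replacing $\dot q$ by its real or imaginary part, we may therefore assume that $\dot q$ is real and that $\Xi_{\dot q}=\kappa\Theta$ with $\kappa\neq0$. Lift the segment $q+\theta\dot q$. On the line $(u,v)=(zr_1,zr_2)$ we have $\Theta=0$ and $\partial_u\Theta=r_2(r_1-r_2)^{k-1}z^{k-1}$. Lemma \ref{two} then gives (2), with
\begin{equation}\label{gamma}
\gamma'=\kappa(r_1-r_2)^k/N,\qquad\gamma=-b\gamma'.
\end{equation}
The proof is complete.
\end{proof}

We shall insert critical pairs as diagonal blocks in larger ones. Such block-diagonal positions are in general $\fm$-negligible, whereas the Markov property only yields information almost everywhere. The next lemma bridges this gap.

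\begin{lem}\label{restrict}
Suppose that $g_n$ coincides $\fm$-almost everywhere with a Borel function of $\Lambda$. Let $R=\hat R\oplus D$ and let $T(\theta)=\hat T(\theta)\oplus D'$ be a smooth curve in $\cO$, where $D,D'$ are diagonal, possibly empty. Assume that the eigenvalues of $\hat R\hat T(\theta)$ are simple and independent of $\theta$, and that $\hat R,\hat T(\theta)$ generate the full matrix algebra for each $\theta$. Then $g_n(T(\theta))$ is constant.
\end{lem}
\begin{proof}
View $g_n$ and the $m_j$ as polynomials in the entries of $(R,T)$. Their differentials are complex linear and vanish on the \emph{inner} variations $([Z,R],[Z,T])$.

\emph{Step 1: isospectral vector fields.} For a noncommutative polynomial $w$, write
\begin{equation*}
d\Tr w(R,T)=\Tr(Y'_w\,dR+Y_w\,dT),
\end{equation*}
where $Y_w,Y_w'$ are noncommutative polynomials in $R,T$. Invariance under conjugation gives
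\begin{equation*}
G_w:=[T,Y_w]=-[R,Y_w'].
\end{equation*}
The variation $V_w=(-RG_w,G_wT)$ leaves $RT$ unchanged. It differs by an inner variation from $(0,[X_w,T])$, where $X_w=RY_w'-Y_wT$.

Write $X_w=X^1+iX^2$ with $X^1,X^2$ skew-Hermitian. Then $T\mapsto[X^1,T]$ and $T\mapsto[X^2,T]$ are smooth real vector fields $\partial_1,\partial_2$ on $\cO$, and $\partial_1+i\partial_2$ annihilates $\mathcal{S}$. Since $\mathcal{S}$ is stable under conjugation, so do $\partial_1$ and $\partial_2$. Their flows preserve $\Lambda$ and the $\fm$-null sets. They thus preserve $g_n$ almost everywhere, and everywhere by continuity. Consequently
\begin{equation}\label{Vw}
dg_n(V_w)=0\qquad\text{for all }w\text{ and all }T\in\cO.
\end{equation}
At a point of our curve, $G_w=\hat G_w\oplus0$ because $D$ and $D'$ commute. From now on we work in the first block, at a fixed $\theta$, and drop the hats.

\emph{Step 2: any matrix of the form $G=[R,M]=[T,M']$ is some $G_w$.} By duality, it suffices to show that $\Tr(XG)=0$ whenever $\Tr(XG_w)=0$ for all $w$. For such an $X$, let $\delta(w)$ be the derivative of $w(R,T)$ in the direction $(0,[X,T])$. Then $\Tr\delta(w)=\Tr(XG_w)=0$ for all $w$. If $w(R,T)=0$, we obtain
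\begin{equation*}
0=\Tr\delta(ww')=\Tr\big(\delta(w)\,w'(R,T)\big)
\end{equation*}
for all $w'$, so $\delta(w)=0$. Hence $\delta$ induces a derivation of the full matrix algebra, necessarily of the form $[Z,\cdot]$. Then $Z$ commutes with $R$ and $X-Z$ commutes with $T$. This gives $\Tr(XG)=0$.

\emph{Step 3.} Let $\dot T=[X,T]$ be the velocity of the curve. The eigenvalues of $RT$ are simple and constant, so $R\dot T$ has zero diagonal in an eigenbasis of $RT$. Thus $R\dot T=[Z,RT]$ for some $Z$. The variation
\begin{equation*}
(\delta R,\delta T)=(-[Z,R],[X-Z,T])
\end{equation*}
differs from $(0,\dot T)$ by an inner one and satisfies $(\delta R)T+R(\delta T)=0$. So
\begin{equation*}
G:=(\delta T)T^{-1}=-R^{-1}\delta R=[(X-Z)T^{-1},T]=[R^{-1}Z,R]
\end{equation*}
is some $G_w$ by Step 2. This means that $(\delta R,\delta T)=V_w$, and \eqref{Vw} shows that the derivative of $g_n$ along the curve vanishes.
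\end{proof}

\begin{pro}\label{fail}
If $(R,S)$ is not spherical and $n\geq5$, then $g_n$ does not coincide $\fm$-almost everywhere with a Borel function of $\Lambda$.
\end{pro}
\begin{proof}
We first extract a critical pair $(\hat R,\hat S)$ of size $\hat N$ from the eigenvalues of $R$ and $S$. If both matrices have at least three distinct eigenvalues, take $\hat N=3$. Otherwise we may assume that $R$ has exactly two. Since (a) and (c) fail, $J\geq3$ and $k_1\geq2$. If $J\geq4$, take $\hat N=4$. If $J=3$, the failure of (b) and (d) means that all $l_j\geq2$ and $k_1\geq3$, and we take $\hat N=6$.

In a suitable basis $R=\hat R\oplus D$, and $\cO$ contains $\hat T\oplus D'$ for all unitary conjugates $\hat T$ of $\hat S$, with fixed diagonal $D,D'$. Hats will mark quantities attached to the first block. Take $\hat T\in\Omega$ and the curve given by Lemma \ref{crit}. The series $N\rho$ and $N\sigma$ are additive over blocks, so $g_n$ is a polynomial of degree at most two in $\theta$ along this curve. We claim that each of the following properties holds outside the zero set of a nonzero polynomial in $\hat e_1,\dots,\hat e_{\hat N-1}$.

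\emph{The eigenvalues of $\hat A=\hat R\hat T$ are simple.} Take the discriminant.

\emph{The matrices $\hat R,\hat T(\theta)$ generate the full matrix algebra for all $\theta$.} If not, Burnside's theorem provides a common invariant subspace which is nonzero and proper. Take determinants on it. We find that the product of a non-empty proper subfamily of the eigenvalues of $\hat A$ lies in a finite set depending only on $\hat R,\hat S$. This is a symmetric algebraic condition, and it fails for generic eigenvalues with prescribed total product.

\emph{The function $g_n$ is not constant along the curve.} If $n\geq\hat N$, the coefficient of $\theta^2$ is
\begin{equation*}
(\hat N/N)^2\gamma\gamma'\,[z^{n-\hat N}]\hat\chi(z)^{-2}.
\end{equation*}
This is a nonzero polynomial, because $[z^j]\hat\chi^{-2}$ contains the term $(j+1)\hat e_1^{\,j}$.

The only other case is $n=5$, $\hat N=6$. Then $R$ has two eigenvalues. By \eqref{relR} and \eqref{gamma}, the coefficient of $\theta$ is a nonzero multiple of
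\begin{equation*}
[z^2]\frac{\rho-bz\sigma}{\hat\chi}=[z^2]\frac{\alpha+a\psi-2bz\sigma}{\hat\chi}=-2b\sigma_1+(\text{a polynomial in }\hat e_1,\hat e_2).
\end{equation*}
Now $\hat T^2-s_1s_2s_3\hat T^{-1}$ is a fixed combination of $I$ and $\hat T$, and $\hat R=aI-b\hat R^{-1}$. Therefore $N\sigma_1$ equals $-bs_1s_2s_3\hat e_5/\hat e_6$ plus an affine function of $\hat e_1$. The coefficient of $\theta$ is thus a nonzero polynomial, and the claim is proved.

By Lemma \ref{crit}(1), some $\hat T\in\Omega$ has all three properties. The proposition follows from Lemma \ref{restrict}.
\end{proof}

\section{Proofs of the main results}\label{sec5}

\begin{proof}[Proof of Theorem \ref{class}]
(iv)$\Rightarrow$(ii). By Proposition \ref{words}, $L\mathcal{S}\subset\mathcal{S}$. In particular $Lm_n$ is a polynomial in $\Lambda$ on $\cO$, and $\frac{d}{dt}K_tm_n=K_tLm_n$ is \eqref{auto}.

(ii)$\Rightarrow$(i) is trivial.

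(i)$\Rightarrow$(iv). Evaluating \eqref{auto} at $t=0$ for every starting point gives $Lm_n=\Phi(\Lambda)$ on $\cO$. By Proposition \ref{drift}, $g_n$ is a Borel function of $\Lambda$, and Proposition \ref{fail} applies.

(iv)$\Rightarrow$(iii). Consider the elements of $\mathcal{S}$ which are restrictions of polynomials of at most a given degree in the entries of $T$. They form a finite-dimensional space preserved by $L$, on which $K_t=e^{tL}$. Thus $K_t\mathcal{S}\subset\mathcal{S}$. By the Stone--Weierstrass theorem, $K_t$ preserves the continuous functions of $\Lambda$. Hence $\Lambda(T_t)$ is a Markov process for every starting point.

(iii)$\Rightarrow$(iv). Put $S_t=U_tSU_t^{\star}$, let $(T_t)_{t\geq0}$ be the stationary process with initial law $\fm$, and fix $t>0$ and $f=m_5$. By (iii), for every $s>0$ and every bounded Borel function $h$,
\begin{equation*}
\E\big|f(S_{s+2t})-h(\Lambda(S_s),\Lambda(S_{s+t}))\big|^2\geq\inf_{h_1}\E\big|f(S_{s+2t})-h_1(\Lambda(S_{s+t}))\big|^2,
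\end{equation*}
where $h_1$ runs over bounded Borel functions. The law of $(S_s,S_{s+t},S_{s+2t})$ has a density with respect to that of $(T_0,T_t,T_{2t})$, and this density tends uniformly to $1$ as $s\to\infty$. So the same inequality holds for the stationary triple. It says that
\begin{equation*}
\E[f(T_{2t})\mid\Lambda(T_0),\Lambda(T_t)]=\E[f(T_{2t})\mid\Lambda(T_t)]=(\mathsf{P}K_tf)(T_t),
\end{equation*}
where $\mathsf{P}$ is the orthogonal projection of $L^2(\fm)$ onto the functions of $\Lambda$.

Multiply by $\overline{f(T_0)}$ and take expectations. As $K_t$ is self-adjoint, we obtain $\|K_tf\|^2=\|\mathsf{P}K_tf\|^2$. So $K_tf$ lies in the range of $\mathsf{P}$ for all $t>0$, and so does $Lf=\lim_{t\to0}(K_tf-f)/t$. By Proposition \ref{drift}, $g_5$ is almost everywhere a function of $\Lambda$. Proposition \ref{fail} gives (iv).

For sharpness, let $N=6$, let $R$ be a traceless symmetry, and let $S$ be unitary with each cube root of unity as a double eigenvalue. This pair is not spherical. Here $\alpha=\beta=a=0$ and $b=-1$, so \eqref{relR} gives
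\begin{equation*}
\rho\sigma=z\sigma^2=\sigma_1^2z^3+O(z^4),\qquad\sigma_1=\tr(RT^2)=\tr(A^{-1}).
\end{equation*}
Thus $g_1=g_2=g_3=0$ and $g_4\in\mathcal{S}$, and the first four equations are autonomous.
\end{proof}

\begin{rem}
For a spherical pair, the proof shows that the whole hierarchy closes. Every mixed moment $\E[\tr(A_t^{n_1})\cdots\tr(A_t^{n_p})]$ belongs to a finite family of expectations of polynomials in the traces of powers of $A_t$ which solves a linear system with constant coefficients.
\end{rem}

\begin{proof}[Proof of Theorem \ref{explicit}]
Equation \eqref{ode} follows from Proposition \ref{drift}, and \eqref{relR} is part of Lemma \ref{two}. In case (a), \eqref{relS} is \eqref{relR} with $R$ and $T$ exchanged.

\emph{Cases {\rm(c)} and {\rm(d)}.} For $x_j=(1-us_j)/(1-vs_j)$ we have $(u-v)\partial_ux_j=x_j-1$. Euler's identity gives
\begin{equation*}
(u-v)\partial_u\Xi_q=k_1\Xi_q-\det(I-vS)\sum_j\frac{\partial q}{\partial x_j}(x).
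\end{equation*}
The last sum is the derivative of $\det(\varepsilon I+\sum_jx_jW_j)$ at $\varepsilon=0$. It equals $1$ if $k_1=1$, and $\sum_jw_jx_j$ with $w_j=\Tr W_j$ if $k_1=2$. Substituting into \eqref{chirho} and using $N\alpha=k_1r_1+k_2r_2$ yields \eqref{relcd}. The $w_j$ satisfy \eqref{wj} because $\Tr(PT^{\epsilon})=\sum_jw_js_j^{\epsilon}$. This is a Vandermonde system, so its solution is unique.

\emph{Case {\rm(b)}.} We have $T+dT^{-1}=cI+s_3^{-1}(s_3-s_1)(s_3-s_2)E_3$. Hence \eqref{relS} holds with
\begin{equation*}
N\eta=\frac{(s_3-s_1)(s_3-s_2)}{s_3}\sum_{n\geq1}\Tr(A^nE_3)z^n=-(s_3-s_1)(s_3-s_2)\frac{\partial_{s_3}\chi}{\chi},
\end{equation*}
where the projections are kept fixed in the differentiation. Put $\tilde\chi(z)=\det(I-bdzA^{-1})$, and use a superscript $(j)$ for the value at $s_3=s_j$, $j=1,2$. As $E_3$ has rank one, both $\chi$ and $s_3\tilde\chi$ are affine in $s_3$. In particular $\chi=H_1+H_2$, where
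\begin{equation*}
H_1=\frac{s_3-s_2}{s_1-s_2}\chi^{(1)},\qquad H_2=\frac{s_3-s_1}{s_2-s_1}\chi^{(2)},
\end{equation*}
and therefore
\begin{equation}\label{etaH}
(N\eta+s_3)\chi=s_1H_1+s_2H_2.
\end{equation}

Consider a normal matrix with eigenvalues $s_1,s_2$ of multiplicities $l_1',l_2'$. By the two-subspace theorem (\cite{Hal}), this matrix and $R$ split simultaneously into blocks of size one, and blocks of size two in which each of them has both its eigenvalues. On a block of size two the product has determinant $bd$, so the block contributes equally to $\chi$ and $\tilde\chi$. If $n_{ij}$ is the number of blocks of size one with eigenvalues $(r_i,s_j)$, then $n_{ij}-n_{3-i,3-j}=k_i+l_j'-N$. For such a matrix, then,
\begin{equation*}
\chi/\tilde\chi=\prod_{i,j=1}^2(1-zr_is_j)^{k_i+l_j'-N}.
\end{equation*}

Let $\Pi$ be the product appearing in \eqref{eta}, and let $\pi_j=(1-zr_1s_j)(1-zr_2s_j)$. The last identity gives $\Pi\tilde\chi^{(1)}=\pi_2\chi^{(1)}$ and $\Pi\tilde\chi^{(2)}=\pi_1\chi^{(2)}$. Interpolating $s_3\tilde\chi$ between $s_1$ and $s_2$, we get
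\begin{equation*}
s_3\Pi\tilde\chi=s_1\pi_2H_1+s_2\pi_1H_2=(1-bdz^2)(s_1H_1+s_2H_2)-dz(a-bcz)\chi.
\end{equation*}
The second equality uses $s_j\pi_{3-j}=s_j(1-bdz^2)-dz(a-bcz)$. Together with \eqref{etaH}, this is \eqref{eta}.
\end{proof}

\begin{rem}
Invertibility cannot be dropped in the Hermitian case. If $R=\zeta\zeta^{\star}$ is a projection of rank one, the spectrum of $RT$ records only $y=\zeta^{\star}T\zeta$, while
\begin{equation*}
N^2g_n=N\beta y^{n-1}+(n-1)y^{n-2}\,\zeta^{\star}T^2\zeta,\qquad n\geq2.
\end{equation*}
This is not a function of $y$ when $J\geq3$, although the multiplicities are those of case {\rm(c)}.
\end{rem}

\section{The free setting: proof of Theorem \ref{free}}\label{sec6}

Let $\tau$ be the trace and $f_n(t)=\tau((ru_tsu_t^{\star})^n)$. Recall that $du_t=iu_t\,dx_t-\frac12u_t\,dt$ for a free additive Brownian motion $x$, and that the free It\^o rule reads $dx_t\,M\,dx_t=\tau(M)\,dt$ for adapted $M$ (\cite{BS}). This rule plays the role of the first identity in \eqref{magic}, which is the only one used in Proposition \ref{drift}. The same computation therefore gives
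\begin{equation}\label{freeode}
f_n'=-nf_n-n\sum_{p=1}^{n-1}f_pf_{n-p}+n[z^{n-1}]\rho\sigma,
\end{equation}
where $\rho,\sigma$ are formed from $(r,u_tsu_t^{\star})$ with $\tau$ in place of $\tr$.

\begin{proof}[Proof of Theorem \ref{free}]
If both supports have two points, then \eqref{relR} and \eqref{relS}, with $\eta=0$, hold with the same proofs. They turn \eqref{freeode} into a triangular system, which determines all the $f_n(t)$ from their initial values.

Otherwise, it suffices to find two pairs with the same law of $rs$ and different values of $f_6'(0)$. By \eqref{freeode} this problem is symmetric in $r$ and $s$. We may thus pick $\lambda_0=(r_1,r_2,s_1,s_2,s_3)$, made of two distinct points of the support of $\mu$ and three distinct points of the support of $\nu$.

We return to the case $N=6$ of Lemma \ref{crit} and let the eigenvalues $\lambda$ vary near $\lambda_0$. The form $q$ depends only on the projections $P,E_1,E_2,E_3$. Near some $q_0\in\mathcal{Q}$, these can be chosen as continuous functions of $q$. The real direction $\dot q(\lambda)$ and the constant $\kappa(\lambda)$ can be chosen continuous near $\lambda_0$: expand $\Theta$ in the basis of \eqref{range} given there, and take the real or the imaginary part as at $\lambda_0$.

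Fix a small $\theta>0$. The forms $q_0$ and $q_0+\theta\dot q(\lambda)$ give two pairs of $6\times6$ unitary matrices which depend continuously on $\lambda$. The two pairs have the same eigenvalues and the same $\chi$. Their series $\rho$ differ by $\theta\gamma(\lambda)z^3+O(z^4)$, and their series $\sigma$ by $\theta\gamma'(\lambda)z^2+O(z^3)$. By \eqref{gamma}, $\gamma$ and $\gamma'$ are continuous and nonzero at $\lambda_0$.

Now make $\lambda$ random. Its coordinates are taken independent, with the laws $\mu$ (for the $r_i$) and $\nu$ (for the $s_j$) conditioned on small arcs around the coordinates of $\lambda_0$. For short enough arcs, $\E[\gamma]\,\E[\gamma']\neq0$. We obtain two pairs of random matrices, which we regard as unitaries for the trace $\E\circ\tr$. They have the same marginal laws $\mu',\nu'$, and their products have the same law. Moreover $\varepsilon\mu'\leq\mu$ and $\varepsilon\nu'\leq\nu$ for some $\varepsilon\in(0,1)$.

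Take a third, commuting, pair with marginal laws $(\mu-\varepsilon\mu')/(1-\varepsilon)$ and $(\nu-\varepsilon\nu')/(1-\varepsilon)$. For $y\in[0,1]$, let $(r,s)$ be the direct sum of the three pairs, with trace weights $\varepsilon(1-y)$, $\varepsilon y$ and $1-\varepsilon$, and adjoin $(u_t)_{t\geq0}$ by a free product. Then $r$ and $s$ have laws $\mu$ and $\nu$, and the law of $rs$ does not depend on $y$. However, at $t=0$, the coefficient $[z^5]\rho\sigma$ is a quadratic polynomial in $y$ with leading coefficient $\varepsilon^2\theta^2\,\E[\gamma]\,\E[\gamma']\neq0$. By \eqref{freeode}, $f_6'(0)$ depends on $y$.
\end{proof}

\end{document}
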